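# Defects that hide from entropy scans of Poisson marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhomogeneities of a Poisson marked point process can be searched for by evaluating the entropy of the marks in a moving window. We ask whether a bounded inhomogeneity has to show up in such a scan, and how strongly. For every window and every non-uniform background density that is bounded above and below, some bounded defect leaves the scan exactly constant. Two cubes or two balls of any different sizes reveal every bounded defect. The least entropy change caused by a defect of fixed strength and radius $L$ is $e^{-\Theta(L\log L)}$ for two balls, $e^{-\Theta(L)}$ for two cubes with non-integer side ratio, and $\Theta(L^{-2})$ for an integer ratio. No finite family of windows does better than $L^{-2}$. For the nested-window estimator of Alonso-Ruiz and Spodarev the answer is $\exp(-e^{\Theta(L)})$.

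## 1 Introduction

The differential entropy of a probability density $f$ on a measure space $(M,\upsilon)$ is
$$\mathcal E_f=-\int_M f\log f\,d\upsilon .$$
Alonso-Ruiz and Spodarev [1] constructed a kernel estimator of this quantity for the marks of a homogeneous Poisson marked point process (MPP). Their aim was to find faults in fibre materials. The marks are fibre directions, a window is moved across the specimen, and a change of the entropy in the window signals a defect. The method was implemented in [2] and combined with change-point tests in [6].

These works start from the expectation that a strong defect changes the local entropy. In this paper we ask whether it has to. Rotating all fibres inside a region does not change the entropy there. However, a window that straddles the boundary sees a mixture, whose entropy is strictly larger. So the question is whether a bounded defect is always betrayed somewhere.

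This is a nonlinear relative of the Pompeiu problem, which asks when a function is determined by its moving averages. In the linear problem one window determines every compactly supported function. For arbitrary functions one needs windows that are not in resonance, as in the two-disc theorem of Zalcman [12] and the three-squares theorem of Berenstein and Taylor [3]. For entropy, one window is not enough, and windows in resonance are the best. We know of no earlier uniqueness or stability result for entropy scans.

Let $v(L)$ be the smallest peak entropy change among defects of a given strength in a ball of radius $L$ (see Section 2.1). Our main results, Theorems 3.1, 4.1 and 5.2, are as follows.

| Scan | $v(L)$ |
|---|---|
| one window of any shape | $0$ |
| nested cubes, as in the estimator of [1] | $\exp(-e^{\Theta(L)})$ |
| two balls of different radii, $d\ge2$ | $e^{-\Theta(L\log L)}$ |
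| two cubes, non-integer side ratio | $e^{-\Theta(L)}$ |
| two cubes, integer side ratio at least $2$ | $\Theta(L^{-2})$ |

The last order is optimal among all finite families of scans. These statements concern the entropy fields to which the estimators converge, so they do not depend on the kernel or the bandwidth.

Several classical ideas enter the proofs. The lower bounds for two windows use Carleman's exponential weights [5] and a division estimate in the manner of Malgrange [8]. The constructions use Lyapunov's convexity theorem [7] and complex exponentials as in Calderón [4]. We make signed functions positive by convolution with a slowly varying weight, a device going back to Pólya's theorem on positive polynomials [11].

Section 2 introduces the model and a way of superposing defects. Sections 3 and 4 treat one window and the nested scan. Section 5 is devoted to two windows.

## 2 Preliminaries

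### 2.1 Poisson marked point processes

Let $M$ be a compact Riemannian manifold of dimension $p\ge1$ without boundary, with volume measure $\upsilon$ and distance $d_M$. We fix a background density $f$ such that

- **(f1)** $f$ is bounded and bounded away from zero,
- **(f2)** $f$ is not almost everywhere constant.

For functions on $M$ write $\langle F\rangle=\int Ff\,d\upsilon$ and $\|F\|^2=\langle F^2\rangle$. Fix $\Lambda\ge2$. A *medium* is a jointly measurable family of probability densities
$$f_y=f\,(1+h(y,\cdot)),\qquad y\in\mathbb R^d,\qquad \Lambda^{-1}\le 1+h\le\Lambda .$$
It is a *defect of radius* $L$ if $h(y,\cdot)=0$ for $y$ outside the ball $B(o,L)$. The associated MPP $\{(Y_i,\xi_i)\}$ is the Poisson process with intensity $\lambda f_y(\eta)\,dy\,d\upsilon(\eta)$.

A *window* is a bounded Borel set $W\subset\mathbb R^d$ of positive volume. Put
$$A_Wg(x)=\frac1{|W|}\int_Wg(x+y)\,dy,\qquad f_W=\frac1{|W|}\int_Wf_y\,dy .$$
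We consider two local entropies,
$$\mathcal E(W)=\mathcal E_{f_W},\qquad \mathcal E(B;B')=-\frac1{|B|}\int_B\int_Mf_y\log f_{B'+y}\,d\upsilon\,dy .$$

Both are limits of plug-in estimators. Let $K\ge0$ be bounded and supported in $[0,1]$, with $K(0)>0$ and $\int_{\mathbb R^p}K(|x|)dx=1$. With $\theta$ the volume density function, the Poisson version of Pelletier's estimator [10] is
$$\hat f_W(\eta)=\frac1{\lambda|W|b^p}\sum_{Y_i\in W}\frac{K(d_M(\eta,\xi_i)/b)}{\theta_\eta(\xi_i)} .$$
Set
$$\widehat{\mathcal E}(W)=-\frac1{\lambda|W|}\sum_{Y_i\in W}\log\hat f_W(\xi_i),\qquad \widehat{\mathcal E}(B;B')=-\frac1{\lambda|B|}\sum_{Y_i\in B}\log\hat f_{B'+Y_i}(\xi_i).$$
The second is the estimator of [1].

**Lemma 2.1.** *Let $o\in B'$, $b\to0$ and $\lambda b^p\to\infty$. In every medium, $\widehat{\mathcal E}(W)\to\mathcal E(W)$ and $\widehat{\mathcal E}(B;B')\to\mathcal E(B;B')$ in $L^1$.*

*Proof.* The sum $-(\lambda|B|)^{-1}\sum_{Y_i\in B}\log f_{B'+Y_i}(\xi_i)$ has mean $\mathcal E(B;B')$ and variance $O(1/\lambda)$. By the Mecke formula, its $L^1$ distance from $\widehat{\mathcal E}(B;B')$ is at most
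$$\frac1{|B|}\int_B\int_M\mathbb E|\log T-\log f_{B'+y}(\eta)|\,f_y(\eta)\,d\upsilon(\eta)\,dy,$$
where $T=K(0)/t+\hat f_{B'+y}(\eta)$ and $t=\lambda|B'|b^p$. We have $c\le\mathbb ET\le C$, $\operatorname{Var}T\le C/t$ and $T\ge K(0)/t$. Splitting according to whether $T\ge c/2$ and using Chebyshev's inequality gives
$$\mathbb E|\log T-\log\mathbb ET|\le Ct^{-1/2}+Ct^{-1}\log t .$$
Finally, $\mathbb ET\to f_{B'+y}(\eta)$ at Lebesgue points, and dominated convergence applies. The same proof works for $\widehat{\mathcal E}(W)$. ∎

We call $x\mapsto\mathcal E(W+x)$ a *plain scan* and $x\mapsto\mathcal E(B+x;B')$ a *nested scan*. Put $u=-\langle h\log f\rangle$ and $\phi(s)=(1+s)\log(1+s)-s$. Since $\langle h\rangle=0$,
$$e_W(x):=\mathcal E(W+x)-\mathcal E_f=A_Wu(x)-\langle\phi(A_Wh(x))\rangle,\tag{2.1}$$
$$\mathcal E(B+x;B')-\mathcal E_f=A_Bk(x),\qquad k:=u-\langle(1+h)\log(1+A_{B'}h)\rangle .\tag{2.2}$$

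Fix a finite family of scans, and let $W$ be a window of least volume occurring in it.

- The *contrast* of a medium is the largest absolute deviation of these scans from $\mathcal E_f$.
- Its *strength* is $\sup_x\|A_Wh(x)\|^2$, the largest $\chi^2$-divergence of $f_{W+x}$ from $f$.

Thus the strength measures the change of the whole mark distribution in a window, and the contrast measures the change of its entropy. The *visibility* of the family is
$$v(L)=\inf\{\text{contrast of a defect of radius }L\text{ and strength}>\delta\}.$$

All bounds on $v(L)$ refer to sufficiently large $L$. Lower bounds hold for every $\delta>0$, and upper bounds for every sufficiently small $\delta>0$. Positive constants $c,C$ may depend on $d,f,\Lambda,\delta$ and the windows.

### 2.2 Superposition in the space of marks

Entropy is additive over disjoint sets of marks. Defects carried by different marks can therefore be superposed without interaction.

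A *profile* is a Borel function $g:\mathbb R^d\to[-\frac12,\frac12]$. A *mixture* is a jointly Borel family of profiles $g_t$, indexed by a standard Borel space with a probability measure $\mu$. Finite non-zero measures are normalised without comment. Put
$$\Phi(s)=\tfrac12(\phi(s)+\phi(-s)),\qquad \Xi(s,r)=\tfrac12\log(1-r^2)+s\operatorname{artanh}r .$$
On $[-1,1]$ we have $s^2/2\le\Phi(s)\le s^2$ and $\Phi(s)=s^2/2+O(s^4)$.

**Lemma 2.2.** *There is $\gamma>0$, depending only on $f$, with the following property. Put $\psi(s)=\gamma s-\Phi(s)$. Every mixture gives a medium with $\|h\|^2=\int g_t^2\,d\mu$ and, for all windows $W$ and $B'$,*
$$e_W=\int\psi(A_Wg_t)\,d\mu,\qquad \|A_Wh\|^2=\int(A_Wg_t)^2d\mu,\qquad k=\int\big(\gamma g_t-\Xi(g_t,A_{B'}g_t)\big)d\mu .$$
*If all profiles vanish outside $B(o,L)$, the medium is a defect of radius $L$.*

*Proof.* We may assume that $\mu$ is Lebesgue measure on $[0,1]$. Let $m$ be a median of $f$ under the non-atomic probability $f\,d\upsilon$. Choose $\sigma:M\to\{\pm1\}$ with $\langle\sigma\rangle=0$ and $\sigma\,(f-m)\le0$. By (f2),
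$$\gamma:=-\langle\sigma\log f\rangle=\langle|\log(f/m)|\rangle>0.$$

Lyapunov's theorem [7] states that a finite non-atomic measure with values in $\mathbb R^n$ has convex range. Hence every Borel subset of $M$ splits into two parts on which the vector measure $E\mapsto\langle\mathbf 1_E\,(1,\sigma,\sigma\log f)\rangle$ takes the same value. Split $M$ repeatedly, and let the successive choices be the binary digits of $Z:M\to[0,1]$. For bounded Borel $F$,
$$\langle F(Z)\rangle=\int F\,d\mu,\qquad\langle\sigma F(Z)\rangle=0,\qquad\langle\sigma F(Z)\log f\rangle=-\gamma\int F\,d\mu .$$

Set $h(y,\eta)=\sigma(\eta)g_{Z(\eta)}(y)$. Then $\langle h\rangle=0$ and $u=\gamma\int g_t\,d\mu$. Under $f\,d\upsilon$, the sign $\sigma$ is symmetric and independent of $Z$. The formulas now follow from (2.1) and (2.2). ∎

**Remark 2.3.** These media are only measurable in the mark. However, $v(L)$ does not change if $h$ is required to be smooth in the mark, with no bound on its derivatives. Indeed, for a smooth partition of unity $\{\pi_j\}$ on $M$, the function $\tilde h=\sum_j\pi_j\langle\pi_jh\rangle/\langle\pi_j\rangle$ again defines a defect of radius $L$. As the mesh tends to zero, $\int\|\tilde h-h\|^2dy\to0$, so contrast and strength converge.

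## 3 Scanning with one window

If $f$ were constant, then $u=0$ and (2.1) would give $e_W\le-c\|A_Wh\|^2$. One window would then see every defect. Under (f2) this always fails.

**Theorem 3.1.** *For every window $W$ there is a bounded defect of positive strength with $\mathcal E(W+x)=\mathcal E_f$ for all $x\in\mathbb R^d$. In particular, $v(L)=0$.*

*Proof.* Let $g=a\mathbf 1_{B(o,1)}$ with $0<a<\min\{\gamma,\frac12\}$. The functions
$$P=\psi(A_Wg),\qquad N=-\psi(-A_Wg)$$
are continuous, non-negative, compactly supported and not identically zero. Form the mixture of the profiles $g(\cdot-z)$ with weights $N(z)dz$ and the profiles $-g(\cdot-z)$ with weights $P(z)dz$, where $z$ ranges over the supports of these weights. By Lemma 2.2 this is a bounded defect of positive strength, and $e_W$ is a multiple of $N*P-P*N=0$. ∎

## 4 The nested scan

### 4.1 Visibility

We take cubes, as in the central limit theorem of [1]. The inner window prevents exact invisibility, but only barely.

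**Theorem 4.1.** *For the nested scan with $B'=[0,1)^d$ and $B=[0,m)^d$, $m\ge1$,*
$$\exp(-e^{CL})\le v(L)\le\exp(-e^{cL}).$$

### 4.2 Proof of Theorem 4.1

Write $A=A_{B'}$ and $\Sigma(x)=x_1+\dots+x_d$. Let $Ig(x)=\int_{y\le x}g(y)dy$, where the order is coordinatewise. For a bounded defect with $|Ik|\le\varepsilon$, $\varepsilon>0$, put
$$N(t)=\min\Big\{1,\ \varepsilon+\sup_{\Sigma(x)\le t}\|Ih(x)\|\Big\},\qquad\alpha=\frac1{d(d+2)} .$$

**Lemma 4.2.** *If $\Sigma(x)\le t-\frac12$, then $\|Ah(x)\|\le CN(t)^\alpha$. Moreover, $N(t+\frac12)\le CN(t)^\alpha$.*

*Proof.* We may assume $N(t)<1$. Let $r=1/(4\sqrt d)$, so that $B(x,2r)\subset\{\Sigma\le t\}$. Let $\chi\ge0$ be a translate of a fixed smooth function, supported in $B(x,r)$ and equal to $1$ on $B(x,r/2)$. Integration by parts gives $|\int\chi k|\le C\varepsilon$. By (2.2),
$$k(y)=\langle Ah(y)-\log(1+Ah(y))\rangle-\langle h(y)\log f_{B'+y}\rangle ,$$
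and the first term is at least $c\|Ah(y)\|^2$.

The function $F(y,\eta)=\chi(y)\log f_{B'+y}(\eta)$ is uniformly Lipschitz in $y$. Its mollification $F_s$ at scale $s\le r$ satisfies $|F-F_s|\le Cs$ and $|\partial_1\cdots\partial_dF_s|\le Cs^{1-d}$. Integrating by parts,
$$\Big|\int\langle hF\rangle\,dy\Big|\le Cs+Cs^{1-d}N(t).$$
Taking $s=rN(t)^{1/d}$, we obtain $\int\chi\|Ah\|^2\le CN(t)^{1/d}$. Since $\|Ah\|$ is bounded and Lipschitz, $\|Ah(x)\|^{d+2}\le C\int\chi\|Ah\|^2$. This proves the first claim.

Now let $\Sigma(x')\le t+\frac12$ and $x=x'-(1,\dots,1)$. Then $Ah(x)$ is the alternating sum of $Ih$ over the corners of $B'+x$. Every corner except $x'$ has $\Sigma\le t-\frac12$. Hence $\|Ih(x')\|\le CN(t)^\alpha+2^dN(t)$, which gives the second claim. ∎

*Lower bound.* Consider a defect of radius $L$, strength above $\delta$ and contrast at most $\varepsilon_0>0$. Each orthant $\{y\le x\}$ is tiled by translates of $B$, of which at most $CL^d$ meet the support of $k$. So we may take $\varepsilon=CL^d\varepsilon_0$.

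We have $N(-\sqrt dL)\le\varepsilon$, and $Ah=0$ on $\{\Sigma>\sqrt dL\}$. Iterating Lemma 4.2 gives $\sqrt\delta\le C\varepsilon^{\alpha^n}$ for some $n\le CL$. Thus $\varepsilon_0\ge\exp(-e^{CL})$.

*Upper bound.* Let $\chi=a\mathbf 1_{B(o,1)}$ with $a>0$ small. Since $|\nabla\Xi(s,r)|\le C(|s|+|r|)$ near the origin, the map
$$U\mapsto\frac1{2\gamma}\sum_\pm\Xi(U\pm\chi,\,AU\pm A\chi)$$
is a contraction of the set of Borel functions with $\sup|U|\le a$ into itself. Let $U$ be its fixed point. By Lemma 2.2, the equal mixture of the profiles $U\pm\chi$ has $k=0$.

For $|y|>1+\sqrt d$ the equation gives $|U|\le C_1|AU|(|U|+|AU|)$, with $C_1$ independent of $a$. If $a\le1/(4C_1)$, it follows that $|U|\le2C_1|AU|^2$ there. The numbers $s_n=2C_1\sup_{|y|>1+n\sqrt d}|U(y)|$ therefore satisfy $s_0\le\frac12$ and $s_{n+1}\le s_n^2$.

Replacing $U$ by $U\mathbf 1_{B(o,L)}$ gives a defect of radius $L$ with $|k|\le\exp(-e^{cL})$. Its strength is at least $\sup(A\chi)^2>0$. ∎

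## 5 Scanning with two windows

Fix $\rho>1$. Let $W_1$ be $[0,1]^d$ or $B(o,1)$, and let $W_2=\rho W_1$. We write $A_i=A_{W_i}$ and $e_i=e_{W_i}$. For $\zeta\in\mathbb C^d$ put
$$\mathcal Lg(\zeta)=\int e^{\zeta\cdot x}g(x)\,dx,\qquad\beta_i(\zeta)=\frac1{|W_i|}\int_{W_i}e^{-\zeta\cdot y}dy,$$
so that $\mathcal L(A_ig)=\beta_i\,\mathcal Lg$. For real $\zeta$ define
$$Q_i(g,\zeta)=\frac{\mathcal L[(A_ig)^2](\zeta)}{\beta_i(\zeta)} .$$

### 5.1 A weighted inequality

**Theorem 5.1.** *There are $\vartheta<1$ and $C$ such that $Q_2(g,\zeta)\le\vartheta\,Q_1(g,\zeta)$ for every bounded real $g$ supported in $B(o,L)$, $L\ge2$, in each of the following cases:*

*(a) the windows are cubes and $\zeta=(2\tau,\dots,2\tau)$ with $\tau\ge C$;*

*(b) the windows are balls and $|\zeta|\ge C\log L$.*

*Proof.* Put $G(\omega)=\mathcal Lg(\zeta/2+i\omega)$. By Plancherel's theorem,
$$Q_i=(2\pi)^{-d}\int m_i|G|^2d\omega,\qquad m_i(\omega)=\frac{|\beta_i(\zeta/2+i\omega)|^2}{\beta_i(\zeta)} .$$

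(a) For a cube of side $a$ the multiplier is
$$\prod_{j=1}^d\frac{2\tau\,|1-e^{-a(\tau+i\omega_j)}|^2}{a\,|\tau+i\omega_j|^2(1-e^{-2a\tau})}.$$
Hence $m_2/m_1\to\rho^{-d}$ as $\tau\to\infty$, uniformly in $\omega$.

(b) Let $\tau=|\zeta|/2\ge1$ and $q=(d+1)/2$. Define $\kappa$ by $\kappa^2=(\zeta/2+i\omega)\cdot(\zeta/2+i\omega)$ and $\operatorname{Re}\kappa\ge0$. Since $\operatorname{Re}\kappa^2=\tau^2-|\omega|^2$ and $|\kappa|^2\le\tau^2+|\omega|^2$,
$$\operatorname{Re}\kappa\le\tau,\qquad\frac1{2\tau}\le\frac{1+|\kappa|}{1+|\omega|}\le2\tau .\tag{5.1}$$
We have $m_1=|\Omega(\kappa)|^2/\Omega(2\tau)$ and $m_2=|\Omega(\rho\kappa)|^2/\Omega(2\rho\tau)$, where
$$\Omega(\kappa)=\Gamma(\tfrac d2+1)(2/\kappa)^{d/2}I_{d/2}(\kappa).$$

The zeros of $\Omega$ are simple and form the set $\mathcal Z=\{\pm ij_n\}$, where $j_n>1$ are the positive zeros of $J_{d/2}$. Hankel's expansion [9, §10.40] reads
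$$\Omega(\kappa)=c_d\,\kappa^{-q}e^\kappa\big(1+e^{\pm i\pi q}e^{-2\kappa}+O(1/|\kappa|)\big),\qquad\operatorname{Re}\kappa\ge-1,\quad\pm\operatorname{Im}\kappa\ge0 .$$
Consequently,
$$|\Omega(\kappa)|\sim c_d|\kappa|^{-q}e^{\operatorname{Re}\kappa}\quad\text{uniformly as }\operatorname{Re}\kappa\to\infty,\tag{5.2}$$
$$|\Omega(\kappa)|\asymp(1+|\kappa|)^{-q}\min\{1,\operatorname{dist}(\kappa,\mathcal Z)\}\quad\text{on each strip }0\le\operatorname{Re}\kappa\le\alpha_0 .\tag{5.3}$$

By (5.2), $m_2/m_1\sim\rho^{-q}e^{-2(\rho-1)(\tau-\operatorname{Re}\kappa)}$ as $\operatorname{Re}\kappa\to\infty$. Fix $\alpha_0$ and $\vartheta_0<1$ such that $m_2\le\vartheta_0m_1$ for $\operatorname{Re}\kappa\ge\alpha_0$. With $\nu(\omega)=(1+|\omega|)^{-2q}$, (5.1) and (5.3) give, for all $\omega$,
$$m_2\le\vartheta_0m_1+C\tau^{2q}\,\nu/\Omega(2\rho\tau).\tag{5.4}$$

To control the last term, we show that $G$ cannot concentrate near the zeros of $m_1$. For $\varepsilon\in(0,1)$ let $E=\{\omega:\operatorname{dist}(\kappa,\mathcal Z)<\varepsilon\}$. If $\omega\in E$, then $|\kappa^2+j_n^2|\le3\varepsilon j_n$ for some $n$. Taking real parts gives
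$$\big||\omega|-(\tau^2+j_n^2)^{1/2}\big|\le3\varepsilon .$$
At most $C\tau$ of these shells meet a given unit cube. Thus $E$ has measure at most $C\tau\varepsilon$ in each unit cube.

The support condition gives $G=G*\chi_L$, where $\chi_L=L^d\chi(L\,\cdot)$ for a fixed Schwartz function $\chi$. Hence $|G|^2\le C|G|^2*|\chi_L|$. Using $\nu(\omega)\le\nu(\omega')(1+|\omega-\omega'|)^{2q}$, we obtain
$$\int_E\nu|G|^2\le CL^d\int\nu(\omega')|G(\omega')|^2\int_E\frac{d\omega}{(1+|\omega-\omega'|)^{d+1}}\,d\omega'\le CL^d\tau\varepsilon\int\nu|G|^2 .$$
Choose $\varepsilon=c/(\tau L^d)$ so that the factor $CL^d\tau\varepsilon$ is at most $\frac12$. Off $E$, (5.1)–(5.3) give $|\Omega(\kappa)|^2\ge c\varepsilon^2\tau^{-2q}\nu$. Therefore
$$\int\nu|G|^2\le2\int_{E^c}\nu|G|^2\le CL^{2d}\tau^{2q+2}\,\Omega(2\tau)\int m_1|G|^2 .$$
Together with (5.4), this yields
$$Q_2\le\big(\vartheta_0+CL^{2d}\tau^{4q+2}e^{-2(\rho-1)\tau}\big)Q_1,$$
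and (b) follows. ∎

### 5.2 Application to entropy

**Theorem 5.2.** *The pair of plain scans with windows $W_1$ and $W_2=\rho W_1$ has the following visibility.*

*(i) For cubes with $\rho\in\mathbb N$: $\;cL^{-2}\le v(L)\le CL^{-2}$.*

*(ii) For cubes with $\rho\notin\mathbb N$: $\;e^{-CL}\le v(L)\le e^{-cL}$.*

*(iii) For balls in dimension $d\ge2$: $\;e^{-CL\log L}\le v(L)\le e^{-cL\log L}$.*

*In cases (ii) and (iii) there is a medium of positive strength for which both scans equal $\mathcal E_f$ everywhere, and*
$$\|h(y)\|\le Ce^{-c|y|}\qquad\text{or}\qquad\|h(y)\|\le Ce^{-c|y|\log(2+|y|)},$$
*respectively. Moreover, $v(L)\le CL^{-2}$ for every finite family of plain or nested scans, with windows of any shape.*

**Corollary 5.3.** *Let $f$ and $L$ be given. In each of the three cases, the estimated scans provide a test of $h=0$ that is consistent, as $\lambda\to\infty$, against every defect of radius $L$ with $h$ not almost everywhere zero.*

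*Proof.* The bounds in the proof of Lemma 2.1 are uniform under translations. Hence
$$T_\lambda=\sum_{i=1}^2\int_{B(o,L+\rho\sqrt d)}|\widehat{\mathcal E}(W_i+x)-\mathcal E_f|\,dx\ \longrightarrow\ \sum_{i=1}^2\int|e_i|\qquad\text{in }L^1 .$$
A non-zero defect has positive strength, because the Fourier transform of $\mathbf 1_{W_1}$ is non-zero almost everywhere. By Theorem 5.2 and the continuity of $e_i$, the limit is then positive. It suffices to reject when $T_\lambda>(\mathbb E_{h=0}T_\lambda)^{1/2}$. ∎

### 5.3 Proof of Theorem 5.2

The upper bounds in (ii) and (iii) need two lemmata. The first provides a profile to which the small window responds more strongly, and profiles to which the large window does. Put $\mathcal S=\{o\}$ in case (ii) and $\mathcal S=\mathbb R^d$ in case (iii).

**Lemma 5.4.** *There are $r\in(0,1)$, $\vartheta<1$ and $R_0$ such that the following holds for all $\zeta\in\mathcal S$.*

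*(a) Every multiple $g$ of $\mathbf 1_{B(o,r)}$ satisfies $Q_2(g,\zeta)\le\vartheta Q_1(g,\zeta)$.*

*(b) There is a profile $g^\zeta$, measurable in $\zeta$ and supported in $B(o,R_\zeta)$ with $R_\zeta=R_0e^{(1+\rho)|\zeta|}$, such that*
$$12\,Q_1(g^\zeta,\zeta)\le Q_2(g^\zeta,\zeta),\qquad\beta_2(\zeta)\,Q_2(g^\zeta,\zeta)\ge ce^{-|\zeta|R_\zeta}.$$

*Proof.* (a) Normalise $g$ to have integral one. As $r\to0$, $A_ig\to\mathbf 1_{-W_i}/|W_i|$ in $L^2$. Thus $Q_i(g,\zeta)\to1/|W_i|$, uniformly for bounded $\zeta$. Large $\zeta$ are covered by Theorem 5.1(b) with $L=2$.

(b) We first find $\omega$ with $|\omega|\ge1$ such that
$$\beta_1(\zeta/2+i\omega)=0,\qquad|\beta_2(\zeta/2+i\omega)|=b_0>0,$$
where $b_0$ does not depend on $\zeta$. In case (ii), take $\omega=(2\pi,0,\dots,0)$.

In case (iii), some zero $j=j_n$ satisfies $J_{d/2}(\rho j)\ne0$. Indeed, McMahon's expansion [9, §10.21] gives
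$$j_n=b_n-\frac{d^2-1}{8b_n}+O(n^{-3}),\qquad b_n=\Big(n+\frac{d-1}4\Big)\pi .$$
Suppose that $\rho j_n=j_{m(n)}$ for all $n$. Then
$$b_{m(n)}-\rho b_n\sim\frac{(d^2-1)(\rho^{-1}-\rho)}{8b_n}.$$
This sequence tends to zero and is eventually non-zero. Its increments lie in the discrete set $\pi(\mathbb Z-\rho)$, so it is eventually constant, a contradiction. Now choose $\omega\perp\zeta$ measurably with $|\omega|^2=j^2+|\zeta|^2/4$. Then $\kappa=\pm ij$, so $\omega$ is as required.

In both cases, with $R=R_\zeta$, set
$$g^\zeta(y)=\tfrac12e^{-|\zeta|R/2}\,e^{-\zeta\cdot y/2}\cos(\omega\cdot y)\,\mathbf 1_{B(o,R)}(y).$$
The function $A_1g^\zeta$ vanishes outside a shell of bounded width around $\partial B(o,R)$. Inside this shell, $e^{\zeta\cdot x}(A_1g^\zeta)^2\le e^{|\zeta|-|\zeta|R}$. On $B(o,R/2)$ we have
$$e^{\zeta\cdot x}(A_2g^\zeta)^2=\tfrac14b_0^2\,e^{-|\zeta|R}\cos^2(\omega\cdot x+\text{const}).$$
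Hence $\beta_1Q_1\le Ce^{|\zeta|-|\zeta|R}R^{d-1}$ and $\beta_2Q_2\ge ce^{-|\zeta|R}R^d$. Since $\beta_1\ge1$ and $\beta_2\le e^{\rho|\zeta|}$ on $\mathcal S$, we get $Q_1/Q_2\le C/R_0$. Take $R_0$ large. ∎

The second lemma balances these profiles exactly, by Cramer's rule in the convolution algebra.

**Lemma 5.5.** *Let $g=a\mathbf 1_{B(o,r)}$ with $a>0$ small enough. There is a continuous compactly supported function $\Delta_0$ with the following property. For each $\zeta\in\mathcal S$ there are continuous functions $\Delta_\pm^\zeta$ supported in $B(o,CR_\zeta)$ and a number $n_\zeta\ge ce^{-|\zeta|R_\zeta}$ such that*
$$\Delta_+^\zeta*\psi(A_ig)+\Delta_-^\zeta*\psi(-A_ig)-\Delta_0*\Phi(A_ig^\zeta)=0,\qquad i=1,2,\tag{5.5}$$
$$0<\mathcal L|\Delta_0|(\zeta)\le C\,\mathcal L\Delta_0(\zeta),\qquad cn_\zeta\le\mathcal L\Delta^\zeta_\pm(\zeta)\le\mathcal L|\Delta^\zeta_\pm|(\zeta)\le Cn_\zeta .\tag{5.6}$$

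*Proof.* Put $\ell_i=\gamma A_ig$, $P_i=\Phi(A_ig)$ and $\tilde P_i=\Phi(A_ig^\zeta)$. For pairs of functions write $[F,G]=F_1*G_2-F_2*G_1$. Define
$$\Delta_0=[P,\ell],\qquad\Delta^\zeta_\pm=\tfrac12[\ell\pm P,\tilde P].$$
Since $\psi(\pm A_ig)=\pm\ell_i-P_i$, equation (5.5) is the determinant identity
$$[P,\tilde P]*\ell_i+[\tilde P,\ell]*P_i+[\ell,P]*\tilde P_i=0 .$$

All transforms below are evaluated at $\zeta$. The two terms of $\Delta_0=P_1*\ell_2-P_2*\ell_1$ are non-negative. Their transforms are
$$\gamma\beta_1\beta_2\,\mathcal Lg\cdot\big(\tfrac12+O(a^2)\big)Q_i(g,\zeta),\qquad i=1,2.$$
For small $a$, Lemma 5.4(a) gives the first part of (5.6).

If $a\le\gamma/2$, then $0\le P_i\le\ell_i/2$. Put $n_\zeta=\gamma\beta_1\beta_2\,\mathcal Lg\cdot Q_2(g^\zeta,\zeta)$. Both terms of
$$2\Delta^\zeta_\pm=(\ell_1\pm P_1)*\tilde P_2-(\ell_2\pm P_2)*\tilde P_1$$
are non-negative. The transform of the first lies in $[n_\zeta/4,3n_\zeta/2]$. By Lemma 5.4(b), that of the second is at most $n_\zeta/8$. This gives the second part of (5.6). The lower bound on $n_\zeta$ follows from Lemma 5.4(b), $\beta_1\ge1$ and $\mathcal Lg\ge\int g$. ∎

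We now prove Theorem 5.2 in five steps.

**Step 1: the bound $v(L)\le CL^{-2}$ for every finite family.** Since $\psi'(0)=\gamma\ne0$, the implicit function theorem gives a smooth function $U$ near $0$ with $U(0)=0$ and
$$\psi(U(s)+s)+\psi(U(s)-s)=0 .$$
Let $\chi\ne0$ be a small smooth function supported in $B(o,1)$. Mix the profiles $g_\pm(y)=U(\chi(y/L))\pm\chi(y/L)$ with equal weights. Then $\mathcal E_{f_y}=\mathcal E_f$ for all $y$, and the strength is at least $\sup\chi^2-o(1)$.

If $W$ has centroid $\bar y$, then $A_Wg_\pm(x)=g_\pm(x+\bar y)+O(L^{-2})$. Hence $e_W=O(L^{-2})$. For a nested scan, $k(y)$ now equals the Kullback–Leibler divergence of $f_y$ from $f_{B'+y}$. This is at most $C\|h(y)-A_{B'}h(y)\|^2=O(L^{-2})$.

**Step 2: the lower bound in (i).** Here $A_2h(x)$ is the mean of $A_1h(x+n)$ over $n\in\{0,\dots,\rho-1\}^d$, and likewise for $u$. Since $\phi''\ge1/\Lambda$ on the range of $h$, (2.1) gives
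$$e_2(x)-\rho^{-d}\sum_ne_1(x+n)\ge c\,\|A_1h(x+\mathbf e)-A_1h(x)\|^2,\qquad\mathbf e=(1,0,\dots,0).$$
After at most $CL$ steps in the direction $\mathbf e$, the window has left the defect. If the contrast is $\varepsilon$, the triangle inequality gives $\sqrt\delta\le CL\sqrt\varepsilon$.

**Step 3: the lower bounds in (ii) and (iii).** Consider a defect of radius $L$, strength above $\delta$ and contrast $\varepsilon$. For a fixed mark $\eta$, the function $F=A_ih(\cdot,\eta)$ is compactly supported and $C$-Lipschitz. Integration by parts in the direction of $\zeta$ gives
$$|\zeta|\,\mathcal L(|F|^3)(\zeta)\le C\,\mathcal L(F^2)(\zeta).$$
As $|\phi(s)-s^2/2|\le C|s|^3$, formula (2.1) yields
$$\frac{\mathcal Le_i(\zeta)}{\beta_i(\zeta)}=\mathcal Lu(\zeta)-\Big(\frac12+O(|\zeta|^{-1})\Big)\langle Q_i(h,\zeta)\rangle .$$

Take $\zeta$ as in Theorem 5.1, with $|\zeta|$ a large constant for cubes and $|\zeta|=C\log L$ for balls. Subtraction eliminates $u$. Applying Theorem 5.1 for each mark, we get
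$$\frac{\mathcal Le_2(\zeta)}{\beta_2(\zeta)}-\frac{\mathcal Le_1(\zeta)}{\beta_1(\zeta)}\ge c\,\langle Q_1(h,\zeta)\rangle .$$
The left side is at most $\varepsilon e^{C|\zeta|L}$. The Lipschitz function $\|A_1h\|^2$ exceeds $\delta$ somewhere, so the right side is at least $e^{-C|\zeta|L}$. Hence $\varepsilon\ge e^{-C|\zeta|L}$.

**Step 4: the construction in (ii).** Suppose that a mixture of positive strength has $e_1=e_2=0$. Let $m(L)$ be the mass of its profiles that are not supported in $B(o,L)$. By Lemma 2.2, $\|h(y)\|^2\le m(|y|/2)$ for $y\ne o$. Replacing those profiles by zero gives a defect of radius $L$, and changes contrast and strength by at most $Cm(L)$. It therefore suffices to find such a mixture with $m(L)\le Ce^{-cL}$ in case (ii), and with $m(L)\le Ce^{-cL\log L}$ in case (iii).

In case (ii) let $w(x)=e^{-\varepsilon|x|}$. For each $\Delta\in\{\Delta_0,\Delta^o_+,\Delta^o_-\}$, uniformly in $x$,
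$$w*\Delta(x)=w(x)\Big(\int\Delta+O(\varepsilon)\Big).$$
By (5.6), this is positive and comparable to $w$ for small $\varepsilon$. Mix the profiles $\pm g(\cdot-x)$ with weights $w*\Delta^o_\pm(x)\,dx$ and both profiles $\pm g^o(\cdot-x)$ with weights $\frac12w*\Delta_0(x)\,dx$. Since $\psi(s)+\psi(-s)=-2\Phi(s)$, convolving (5.5) with $w$ gives $e_1=e_2=0$. The strength is positive and $m(L)\le Ce^{-\varepsilon L}$.

**Step 5: the construction in (iii).** We now let the decay rate of the weight grow with $|x|$, and use near each point the profile $g^\zeta$ adapted to the local rate. Let $S$ be large. Constants are independent of $S$ until it is fixed below. Put
$$V(x)=\frac S{4(1+\rho)}V_0(x/S),\qquad V_0(x)=\sqrt{2+|x|^2}\,\log\sqrt{2+|x|^2},$$
and let $\zeta_z=\nabla V(z)$ and $s_z=(S+|z|)^{1/2}$.

We have $|\nabla V_0(x)|\le2+\log(1+|x|)$ and $\|D^2V_0(x)\|\le C(1+|x|)^{-3/4}$. The mean of $(1+|\cdot|)^{-3/4}$ over any segment starting at $z$ is at most $C(1+|z|)^{-3/4}$. Therefore
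$$R_{\zeta_z}\le C(1+|z|/S)^{1/4},\qquad|\zeta_x-\zeta_z|\le CS^{-1}(1+|z|/S)^{-3/4}|x-z| .\tag{5.7}$$

Write $t=t(x,z)=|x-z|/s_z$, and define the localised weights
$$w_z(x)=s_z^{-d}\,e^{-V(x)-t}.$$
From $|s_x^2-s_z^2|\le ts_z$ we get $|s_x-s_z|\le t$. Hence $s_z/s_x$ lies between $(1+t)^{-1}$ and $1+t$. The set $\{z:t\le n\}$ thus has $s_z^{-d}dz$-measure at most $C(1+n)^{3d}$. On $B(x,s_x/2)$ we have $s_z\asymp s_x$ and $t\le C$. Consequently, uniformly in $x$,
$$\int s_z^{-d}e^{-t}dz\ge c,\qquad\int s_z^{-d}e^{-t/2}dz\le C.\tag{5.8}$$

Define
$$\mu_\pm(x)=\int n_{\zeta_z}^{-1}\,(w_z*\Delta_\pm^{\zeta_z})(x)\,dz,\qquad\mu_0(x,z)=n_{\zeta_z}^{-1}\,(w_z*\Delta_0)(x).$$
We show that these functions are positive and decay rapidly.

For $|y|\le CR_{\zeta_z}$, (5.7) gives $w_z(x-y)=w_z(x)\,e^{\zeta_z\cdot y+\Theta}$ with
$$|\Theta|\le CS^{-1/2}\,\frac{|x-z|+|y|}{s_z}+\frac{|y|}{s_z}\le CS^{-1/2}(1+t).$$
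For large $S$ it follows that $|e^\Theta-1|\le CS^{-1/2}e^{t/2}$. By (5.6),
$$s_z^{-d}\big(ce^{-t}-CS^{-1/2}e^{-t/2}\big)\le e^{V(x)}\,n_{\zeta_z}^{-1}\,(w_z*\Delta_\pm^{\zeta_z})(x)\le Cs_z^{-d}e^{-t/2}.$$
The upper bound also holds with $|\Delta_\pm^{\zeta_z}|$ in place of $\Delta_\pm^{\zeta_z}$. By (5.8), $ce^{-V}\le\mu_\pm\le Ce^{-V}$ for large $S$.

For $y$ in the fixed support of $\Delta_0$ we have, uniformly in $x$ and $z$,
$$w_z(x-y)=w_z(x)\,e^{\zeta_x\cdot y}\big(1+O(S^{-1/2})\big).$$
Applying (5.6) at $\zeta_x$ gives, for large $S$,
$$0<\mu_0(x,z)\le Cn_{\zeta_z}^{-1}\,w_z(x)\,e^{C|\zeta_x|}.$$
Now fix $S$. Since $|\zeta_z|R_{\zeta_z}=o(s_z)$, we have $n_{\zeta_z}^{-1}\le Ce^{s_z/2}$. Together with $t\ge s_z-s_x$, this gives
$$\mu_0(x,z)\le Ce^{-V(x)/2-s_z/2}.$$

Mix the profiles $\pm g(\cdot-x)$ with weights $\mu_\pm(x)\,dx$ and both profiles $\pm g^{\zeta_z}(\cdot-x)$ with weights $\frac12\mu_0(x,z)\,dx\,dz$. The total mass is finite and the strength is positive. Take (5.5) at $\zeta_z$, convolve it with $n_{\zeta_z}^{-1}w_z$, and integrate over $z$. The bounds above justify Fubini's theorem, and we obtain $e_1=e_2=0$.

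For large $L$, a profile that is not supported in $B(o,L)$ has $|x|\ge L/2$ or $R_{\zeta_z}\ge L/2$. In the first case $V(x)\ge c|x|\log|x|$. In the second case $s_z\ge cL^2$ by (5.7). Thus $m(L)\le Ce^{-cL\log L}$, which completes the proof. ∎
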